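\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RH}{\mathscr{RH}_\infty}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\gb}{\bar{\gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{How Far Can Secant Criteria Improve on\\ the Small Gain Theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Secant Criterion and its generalisation to other disks use phase information to certify loops that fail the small gain test. We determine how large this advantage can be in a network. Each link carries its own subsystem, confined to a real multiple of a given bounded disk centred on the real axis. The graph is arbitrary, except that it has no loops of length one or two. We find exactly which values of the spectral radius of the index matrix are compatible with robust stability for subsystems of every dimension. If the disk contains the origin, the advantage over the small gain theorem is at most a factor of two. For output strictly passive subsystems this factor is sharp, even among networks whose loops are all arbitrarily long. If the disk contains the origin and only single-input-single-output linear time-invariant subsystems are admitted, we show that the factor is at most $32$, whatever the size of the network.
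\end{abstract}

\subsection*{Notation}

$\RH$ denotes the real rational, proper and stable transfer matrices, with norm $\norm{\cdot}_\infty$. The Euclidean norm and the matrix two-norm are both written $\norm{\cdot}$, and $\rho(\cdot)$ is the spectral radius. A stochastic matrix is a nonnegative square matrix whose rows sum to one. If $S$ is an $n\times n$ matrix and $x=(x_1,\ldots,x_n)$ is a list of vectors, then $Sx$ is the list with entries $(Sx)_v=\sum_uS_{vu}x_u$.

\section{Introduction}

Consider a negative feedback loop of $n$ output strictly passive subsystems, whose indices have geometric mean $\gb$. The small gain theorem proves stability when $\gb<1$. The Secant Criterion \cite{TO78,Thr91,Son06} does so when $\gb<\sec(\pi/n)$. Pates \cite{Pat23} showed that both are instances of one condition, in which the scalar transfer function of each subsystem takes values in a scaled M\"obius image of the unit disk. When this image is a disk with centre $q\geq0$ and radius $r$, the condition reads
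\begin{equation}\label{eq:pates}
(q^2-r^2)\gb^2-2q\cos(\pi/n)\gb+1>0,
\end{equation}
whereas the small gain theorem asks for
\begin{equation}\label{eq:sg}
(q+r)\gb<1.
\end{equation}

Condition \eqref{eq:pates} is necessary and sufficient for robust stability, so it cannot be improved on a single loop. It is natural to ask what could be achieved on other graphs. Condition \eqref{eq:sg} remains sufficient on every graph once $\gb$ is read as the spectral radius of the matrix of indices \cite{Vid81,DRW07}, and so provides a benchmark. For the Secant Criterion, the single loop suggests two guesses.
\begin{enumerate}
\item If every loop has length at least three, passivity improves on the benchmark by a factor of at most $\sec(\pi/3)=2$.
\item If every loop is long, the factor is close to one.
\end{enumerate}
Neither follows by examining loops one at a time. The spectral radius can be arbitrarily large while the gain around each loop is tiny, and the contributions of different loops can cancel.

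In this paper we study networks in which each link carries its own subsystem and no loop has length one or two. When subsystems of every dimension are admitted, we prove the first guess and disprove the second. More generally, we show that some such network is robustly stable at a given value of $\gb$ if and only if either $r\gb<1$, or \eqref{eq:pates} holds with $n=3$. For disks that contain the origin, as they must if they are to contain a strictly proper subsystem, this reduces to $r\gb<1$. In other words, robust stability forces the small gain condition on the \emph{radii} of the disks.

For disks that contain the origin we also treat subsystems of fixed dimension. In the single-input-single-output linear time-invariant setting of \cite{Pat23}, robust stability forces $r\gb<16$. In dimension $k\geq576$ it forces $r\gb<1+8/\sqrt{k}$. These two bounds are independent of the size of the network, but we do not claim that they are sharp.

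\section{Results}

Section~\ref{sec:setup} describes the networks and reduces instability to a system of inequalities. The sharp limit is Theorem~\ref{thm:main} in Section~\ref{sec:main}, and subsystems of fixed dimension are covered in Section~\ref{sec:fixed}. An example follows in Section~\ref{sec:ex}. Section~\ref{sec:conn} discusses earlier work and the role of the hypotheses.

\subsection{A matrix singularity test}\label{sec:setup}

Fix $q\geq0$ and $r>0$. The M\"obius transform $(az+b)/(cz+d)$, with real coefficients, $ad\neq bc$ and $\abs{d}>\abs{c}$, maps the unit disk to the disk with centre and radius
\[
q=\frac{bd-ac}{d^2-c^2},\qquad r=\frac{\abs{ad-bc}}{d^2-c^2}.
\]
Links will have arbitrary signs, so taking $q\geq0$ loses nothing. The disk contains the origin when $q\leq r$. The small gain theorem corresponds to $(q,r)=(0,1)$, and output strict passivity to $q=r=\tfrac12$.

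A \emph{network} consists of $n$ summing junctions, with at most one link $u\to v$ for each ordered pair of junctions. Each link has an index $\gamma_{vu}>0$ and a sign $\sigma_{vu}\in\{-1,1\}$. Put $\gamma_{vu}=0$ if there is no link, and define
\[
\Gamma=[\gamma_{vu}],\qquad\gb=\rho(\Gamma).
\]
A \emph{loop} is a directed cycle. If the network is a single loop, $\gb$ is the geometric mean of the indices. The network is \emph{oriented} if it has no loops of length one or two.

A $k\times k$ subsystem $G_{vu}\in\RH$ is \emph{admissible} for the link $u\to v$ if
\begin{equation}\label{eq:adm}
\norm{G_{vu}-\sigma_{vu}\gamma_{vu}qI_k}_\infty\leq\gamma_{vu}r.
\end{equation}
Let $G$ be the block matrix $[G_{vu}]$, with zero blocks for absent links. The junction signals $\hat{x}$ and disturbances $\hat{e}$ are related by $\hat{x}=G\hat{x}+\hat{e}$. The network is \emph{robustly stable in dimension $k$} if $(I-G)^{-1}\in\RH$ for every admissible choice of $k\times k$ subsystems.

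To show that a network with $\gb>0$ is not robustly stable, we may assume that it is strongly connected. Indeed, some strongly connected component has spectral radius $\gb$. The matrix $I-G$ is block triangular with respect to the components, so it is singular wherever the block of that component is. The remaining subsystems can be set to the centres of their disks.

For a strongly connected network with $\gb>0$, the Perron--Frobenius theorem gives a positive vector $\eta$ with $\Gamma\eta=\gb\eta$. Define
\begin{equation}\label{eq:norm}
P_{vu}=\frac{\gamma_{vu}\eta_u}{\gb\eta_v},\qquad S_{vu}=\sigma_{vu}P_{vu},\qquad\kappa=q\gb,\qquad\lambda=r\gb.
\end{equation}
The matrix $P$ is stochastic and irreducible. If the network is oriented, then $P$, $P^2$, $S$ and $S^2$ all have zero diagonal. The next lemma uses the usual rank one perturbations of $\mu$-analysis \cite{PD93}.

\begin{lemma}\label{lem:test}
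Consider a strongly connected network with $\gb>0$. Suppose that $x_1,\ldots,x_n$ are not all zero, and that
\begin{equation}\label{eq:test}
\norm{x_v-\kappa(Sx)_v}\leq\lambda\sum_uP_{vu}\norm{x_u}\quad\text{for every }v.
\end{equation}
If the $x_v$ lie in $\R^k$, the network is not robustly stable in dimension $k$. If they lie in $\C$, it is not robustly stable in dimension one.
\end{lemma}

\begin{proof}
Let $y_v=x_v-\kappa(Sx)_v$, and let $R_v$ be the right-hand side of \eqref{eq:test}. Put
\[
W_{vu}=\frac{y_vx_u^*}{R_v\norm{x_u}},
\]
or $W_{vu}=0$ if the denominator vanishes. Then $\norm{W_{vu}}\leq1$ and $\lambda\sum_uP_{vu}W_{vu}x_u=y_v$. Hence
\begin{equation}\label{eq:kernel}
\sum_u\gamma_{vu}(\sigma_{vu}qI+rW_{vu})\eta_ux_u=\eta_v\bigl(\kappa(Sx)_v+y_v\bigr)=\eta_vx_v.
\end{equation}
Now choose $\Delta_{vu}\in\RH$ with $\norm{\Delta_{vu}}_\infty\leq1$ and $\Delta_{vu}(s_0)=W_{vu}$. In the real case take $s_0=0$ and $\Delta_{vu}(s)=W_{vu}/(s+1)$. In the complex case take $s_0=i$, write $W_{vu}=\alpha e^{-i\theta}$ with $0\leq\alpha\leq1$ and $0<\theta\leq2\pi$, and use the interpolant from \cite[Lemma 1]{Pat23},
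\[
\Delta_{vu}(s)=\alpha\left(\frac{1-s\tan(\theta/6)}{1+s\tan(\theta/6)}\right)^3.
\]
The subsystems $G_{vu}=\gamma_{vu}(\sigma_{vu}qI+r\Delta_{vu})$ are admissible. By \eqref{eq:kernel}, $I-G(s_0)$ is singular, so $I-G$ has no inverse in $\RH$.
\end{proof}

\subsection{The sharp limit}\label{sec:main}

The following theorem shows that two kinds of network account for every attainable value of $\gb$. One is the negative feedback loop of length three. The other is a wide network in which the centres of the disks almost cancel.

\begin{theorem}\label{thm:main}
Let $q\geq0$, $r>0$ and $\gamma>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some oriented network with $\gb=\gamma$ is robustly stable in every dimension.
\item[(ii)] Either $r\gamma<1$, or $(q^2-r^2)\gamma^2-q\gamma+1>0$.
\end{enumerate}
If (ii) fails, no oriented network with $n$ junctions and $\gb=\gamma$ is robustly stable in dimension $n$. If $q\leq r$, then (ii) is equivalent to $r\gamma<1$, and the network in (i) can be chosen with all its loops longer than any given number.
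\end{theorem}

\begin{proof}
With $\kappa=q\gamma$ and $\lambda=r\gamma$, condition (ii) fails exactly when
\begin{equation}\label{eq:fail}
\lambda^2\geq\max\{1,\,1-\kappa+\kappa^2\}.
\end{equation}
Since $1-\kappa+\kappa^2\leq\max\{1,\kappa^2\}$, this is equivalent to $\lambda\geq1$ when $q\leq r$.

(i)$\implies$(ii): Assume \eqref{eq:fail}, and consider any oriented network with $\gb=\gamma$, which we may take to be strongly connected. We will solve \eqref{eq:test}. Let $\xi$ be a list of orthonormal vectors in $\R^n$, one for each junction, and let $\tau=\min\{\kappa,1\}$. Define
\begin{equation}\label{eq:xw}
x=\xi+\tau S\xi,\qquad w=(\tau-\kappa)\xi-\kappa\tau S\xi.
\end{equation}
Expanding gives
\begin{equation}\label{eq:id}
x-\kappa Sx=\xi+Sw.
\end{equation}
Because $S$ and $S^2$ have zero diagonal, $\xi_v$ is orthogonal to $(S\xi)_v$ and to $(S^2\xi)_v$, and hence also to $(Sw)_v$. The function $t\mapsto\sqrt{1+t^2}$ is convex and increasing for $t\geq0$, and $P$ is stochastic. Therefore
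\begin{equation}\label{eq:jensen}
\begin{aligned}
\norm{x_v-\kappa(Sx)_v}&=\sqrt{1+\norm{(Sw)_v}^2}\leq\sqrt{1+\Bigl(\sum_uP_{vu}\norm{w_u}\Bigr)^2}\\
&\leq\sum_uP_{vu}\sqrt{1+\norm{w_u}^2}.
\end{aligned}
\end{equation}
Put $t_u=\norm{(S\xi)_u}$, so that $t_u\leq1$. By orthogonality,
\[
\norm{x_u}^2=1+\tau^2t_u^2,\qquad\norm{w_u}^2=(\kappa-\tau)^2+\kappa^2\tau^2t_u^2.
\]
Using $\lambda^2\geq1$ when $\kappa\leq1$, and $\lambda^2\geq1-\kappa+\kappa^2$ when $\kappa\geq1$, we obtain
\[
\lambda^2\norm{x_u}^2-1-\norm{w_u}^2\geq
\begin{cases}
\kappa^2(1-\kappa^2)t_u^2&\text{if }\kappa\leq1,\\
(\kappa-1)(1-t_u^2)&\text{if }\kappa\geq1.
\end{cases}
\]
Both expressions are nonnegative, so \eqref{eq:jensen} implies \eqref{eq:test}. The $x_u$ are nonzero, and by Lemma~\ref{lem:test} the network is not robustly stable in dimension $n$.

(ii)$\implies$(i): Write any admissible $G$ as $B\otimes I_k+E$, where $B=[q\sigma_{vu}\gamma_{vu}]$. The norm of a block matrix is at most the norm of the matrix of its block norms, so $\norm{E}_\infty\leq r\norm{\Gamma}$.

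Suppose first that $r\gamma<1$. Take any $\ell\geq3$, and let $m$ be a power of two. Let $H$ be an $m\times m$ Hadamard matrix, meaning that its entries are $\pm1$ and $HH^{\mathsf T}=mI$. Arrange $\ell$ layers of $m$ junctions in a ring. Link every junction to every junction in the next layer, with index $\gamma/m$ and with signs given by $H$. Every loop has length divisible by $\ell$. Moreover $\gb=\norm{\Gamma}=\gamma$ and $\norm{B}=q\gamma/\sqrt{m}$, so
\begin{equation}\label{eq:had}
\norm{G}_\infty\leq\gamma\bigl(r+q/\sqrt{m}\bigr).
\end{equation}
For large $m$ this is less than one, and the network is robustly stable in every dimension.

Suppose instead that $1-\kappa+\kappa^2>\lambda^2$. Take a single loop of length three, with all indices equal to $\gamma$ and one negative sign. Again $\gb=\norm{\Gamma}=\gamma$. The matrix $I-B$ is normal, with eigenvalues $1-\kappa z$ where $z^3=-1$. Thus $\norm{(I-B)^{-1}}=(1-\kappa+\kappa^2)^{-1/2}<1/\lambda$. Since $\norm{E}_\infty\leq\lambda$, the matrix $(I-B)\otimes I_k-E$ is invertible in $\RH$.
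\end{proof}

For $q\leq r$, comparison with \eqref{eq:sg} shows that the best possible improvement on the small gain theorem is the factor
\[
\frac{1/r}{1/(q+r)}=1+\frac{q}{r}\leq2.
\]
Equality holds for output strict passivity, and excluding longer loops does not reduce the factor.

\begin{remark}\label{rem:het}
Choosing a different disk for each link does not help. Suppose that the link $u\to v$ has a disk with real centre $q_{vu}$ and radius $r_{vu}\geq\abs{q_{vu}}$. This is \eqref{eq:adm} with $q=r=1$, $\gamma_{vu}=r_{vu}$ and $\sigma_{vu}\in[-1,1]$. The proofs of Lemma~\ref{lem:test} and of (i)$\implies$(ii) use only $\abs{\sigma_{vu}}\leq1$. Robust stability of an oriented network in every dimension therefore implies $\rho([r_{vu}])<1$. In particular, all admissible subsystems satisfy $\rho([\norm{G_{vu}}_\infty])<2$.
\end{remark}

\begin{remark}\label{rem:diss}
The limit also applies to dissipativity arguments with scalar signals. Suppose that (ii) fails, and replace each vector $z\in\R^n$ in \eqref{eq:kernel} by the signal $\sum_jz_j\cos(jt)$. This gives a nonzero periodic solution of the junction equations with no disturbance. The input $f$ and output $g$ of the link $u\to v$ satisfy
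\[
\int_0^{2\pi}(g-\sigma_{vu}\gamma_{vu}qf)^2\,dt\leq\gamma_{vu}^2r^2\int_0^{2\pi}f^2\,dt.
\]
These integral inequalities alone therefore cannot exclude sustained oscillations.
\end{remark}

\subsection{Subsystems of fixed dimension}\label{sec:fixed}

The destabilising subsystems above have a dimension that grows with the network. This leaves open the possibility that a criterion tailored to small subsystems could gain an unbounded factor. We now rule this out when $q\leq r$. In that case decreasing an index shrinks the admissible set \eqref{eq:adm}, by the triangle inequality. To disprove robust stability for all $\lambda\geq\lambda_0$, it is therefore enough to treat $\lambda=\lambda_0$.

Both proofs below minimise a sum weighted by a stationary distribution, in order to obtain a bound at every junction. This device is taken from work on majority colourings of digraphs by Knox and \v{S}\'amal \cite{KS17}; see also the independent work \cite{GKP17}.

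\subsubsection{The single-input-single-output case}

\begin{theorem}\label{thm:siso}
Let $0\leq q\leq r$. If an oriented network is robustly stable in dimension one, then $r\gb<16$.
\end{theorem}

\begin{proof}
Take a strongly connected oriented network with $\lambda=16$, and put $\tau=q/r\leq1$. By Lemma~\ref{lem:test}, it suffices to find a nonzero $x\in\C^n$ with
\begin{equation}\label{eq:scalar}
\abs{\tfrac1{16}x_v-\tau(Sx)_v}\leq\sum_uP_{vu}\abs{x_u}\quad\text{for every }v.
\end{equation}
Let $U$ be the set of sixth roots of unity, and let $A=\{1,e^{i\pi/3},e^{-i\pi/3}\}$. We will choose each $x_v$ in $U\cup\{0\}$. For a link $u\to v$ with $x_u,x_v\neq0$, put
\[
\omega_{vu}=\sigma_{vu}x_u/x_v\in U,
\]
and call the link \emph{aligned} if $\omega_{vu}\in A$. Let $h_v$ be the sum of $P_{vu}$ over the aligned links into $v$.

\emph{Step 1: three sufficient conditions.} Inequality \eqref{eq:scalar} holds at $v$ in each of these cases:
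\begin{enumerate}
\item[(a)] $x_v=0$;
\item[(b)] $h_v\geq1/16$;
\item[(c)] $x_u\neq0$ for every link $u\to v$, and $\abs{(Sx)_v}\leq15/16$.
\end{enumerate}
Cases (a) and (c) follow from the triangle inequality. For (b), put $t=1/(16h_v)\leq1$. If $\omega\in A$, then $\abs{t-\tau\omega}^2\leq t^2-t\tau+\tau^2\leq1$. Summing only over links with $x_u\neq0$,
\[
\frac1{16}-\frac{\tau(Sx)_v}{x_v}=\sum_{\text{aligned}}P_{vu}(t-\tau\omega_{vu})-\sum_{\text{not aligned}}P_{vu}\tau\omega_{vu},
\]
and the triangle inequality gives \eqref{eq:scalar}.

\emph{Step 2: heavy links.} For each junction $v$ that has an incoming link with $P_{vu}\geq1/16$, select one such link and call it the \emph{parent link} of $v$. Call the other junctions \emph{roots}.

Suppose that the parent links contain a loop. Set $x=0$ off this loop. On the loop, we can prescribe any values $\omega_{vu}\in U$ whose product equals the product of the signs. If that product is $1$, take them all equal to $1$. If it is $-1$, take three of them equal to $e^{i\pi/3}$ and the rest equal to $1$. This is possible because the network is oriented. Every junction then satisfies (a) or (b), and we are done.

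Otherwise the parent links partition the junctions into trees $T_v$, one for each root $v$. Define a stochastic matrix, indexed by the roots, by
\[
Q_{wv}=\sum_{u\in T_v}P_{wu},
\]
and let $\nu$ be a probability row vector with $\nu Q=\nu$. Call the root $v$ and its tree \emph{active} if $\nu_v>0$. Since $\nu_wQ_{wv}\leq\nu_v$, every link into an active root starts in an active tree.

A \emph{configuration} is a vector $x$ that vanishes off the active trees, takes values in $U$ on them, and makes all their parent links aligned. It is specified by a free choice of $x_v\in U$ for each active root, and of $\omega\in A$ for each parent link of an active tree. In any configuration, every junction other than an active root satisfies (a) or (b).

\emph{Step 3: choosing the configuration.} Choose a configuration that minimises
\[
\Phi=\sum_{w\text{ active root}}\nu_w\sum_{u\neq u'}P_{wu}P_{wu'}\,\mathbf{1}\bigl[\omega_{wu}=\omega_{wu'}\notin A\bigr].
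\]
Here the inner sum is over ordered pairs of junctions with links into $w$. Fix an active root $v$, and at the minimiser let
\[
C=\sum_{u\neq u'}P_{vu}P_{vu'}\,\mathbf{1}\bigl[\omega_{vu}=\omega_{vu'}\bigr].
\]
Resample the configuration on $T_v$ by drawing $x_v$ uniformly from $U$, and the value of $\omega$ on each parent link uniformly from $A$, all independently. The terms $(w,u,u')$ of $\Phi$ fall into three groups.

The first group consists of the terms with $u$ or $u'$ in $T_v$. Such a term vanishes unless $\sigma_{wu}x_u=\sigma_{wu'}x_{u'}$. If exactly one of $u,u'$ lies in $T_v$, this event has probability $1/6$. If both do, then $x_u/x_{u'}$ is, up to a fixed sign, a product of independent factors $\omega^{\pm1}$ along the tree path between them. This path is nonempty, and conditioning on all factors but one bounds the probability by $1/3$. The expected total of the group is therefore at most
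\[
\sum_w\nu_w\sum_{u,u'}P_{wu}P_{wu'}\frac{\mathbf{1}[u\in T_v]+\mathbf{1}[u'\in T_v]}{6}=\frac13\sum_w\nu_wQ_{wv}=\frac{\nu_v}{3}.
\]

The second group consists of the terms with $w=v$ and $u,u'\notin T_v$. Resampling does not affect whether $\omega_{vu}=\omega_{vu'}$, and it makes $\omega_{vu}\notin A$ with probability $1/2$. The expected total of this group is at most $\nu_vC/2$.

The remaining terms do not change.

Before resampling, the first two groups total at least $\nu_v(C-h_v^2)$. This is because they contain every term with $w=v$, and the pairs of aligned links into $v$ have total weight at most $h_v^2$. Minimality of $\Phi$ now gives $C-h_v^2\leq\frac13+\frac12C$, that is,
\begin{equation}\label{eq:coll}
C\leq\tfrac23+2h_v^2.
\end{equation}

\emph{Step 4: the active roots.} If $h_v\geq1/16$, then (b) holds. Otherwise, note that $\sum_uP_{vu}^2<1/16$ because $v$ is a root. By \eqref{eq:coll}, the pairs $(u,u')$ with $\omega_{vu}=\omega_{vu'}$, now including $u=u'$, have total weight at most
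\[
\tfrac23+\tfrac1{128}+\tfrac1{16}<\tfrac34.
\]
Distinct $\omega,\omega'\in U$ satisfy $\operatorname{Re}(\omega\overline{\omega'})\leq1/2$. Hence
\[
\abs{(Sx)_v}^2=\sum_{u,u'}P_{vu}P_{vu'}\operatorname{Re}\bigl(\omega_{vu}\overline{\omega_{vu'}}\bigr)\leq\tfrac34+\tfrac14\cdot\tfrac12=\tfrac78<\bigl(\tfrac{15}{16}\bigr)^2,
\]
and (c) holds. Thus \eqref{eq:scalar} holds at every junction.
\end{proof}

For these subsystems, the improvement on \eqref{eq:sg} is therefore at most $16(1+q/r)\leq32$. By Theorem~\ref{thm:main}, the constant $16$ cannot be replaced by anything less than $1$.

\subsubsection{The multivariable case}

As the dimension grows, the sharp constant is approached uniformly over all networks.

\begin{theorem}\label{thm:mimo}
Let $0\leq q\leq r$ and $k\geq576$. If an oriented network is robustly stable in dimension $k$, then $r\gb<1+8/\sqrt{k}$.
\end{theorem}

\begin{proof}
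Put $\varepsilon=2/\sqrt{k}\leq1/12$, and take a strongly connected oriented network with $\lambda=1+4\varepsilon\leq4/3$. Let $\nu$ be a positive row vector with $\nu P=\nu$. The matrix $N=P+P^2$ has zero diagonal and row sums $2$, and $\nu N=2\nu$. Choose unit vectors $\xi_v\in\R^k$ that minimise
\[
\sum_{v,u}\nu_vN_{vu}\ip{\xi_v}{\xi_u}^2.
\]
The terms that involve a given $\xi_v$ have total weight $4\nu_v$. Replacing $\xi_v$ by a uniformly random unit vector gives them the expected total $4\nu_v/k$. By minimality, $\sum_uN_{vu}\ip{\xi_v}{\xi_u}^2\leq\varepsilon^2$ for every $v$. Since $P$ and $P^2$ are stochastic and bound $S$ and $S^2$ entrywise in modulus, the Cauchy--Schwarz inequality gives
\[
\abs{\ip{\xi_v}{(S\xi)_v}}\leq\varepsilon,\qquad\abs{\ip{\xi_v}{(S^2\xi)_v}}\leq\varepsilon.
\]
Define $x$ and $w$ by \eqref{eq:xw}, now with $\tau=q/r$. Identity \eqref{eq:id} still holds, and $\kappa=\tau\lambda$ gives $0\leq\kappa-\tau\leq\lambda-1$ and $\kappa\tau\leq\lambda\tau\leq\lambda$. With $t_u=\norm{(S\xi)_u}$ and $K=1+2(2\lambda-1)\varepsilon$, it follows that
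\[
\begin{aligned}
\norm{x_v-\kappa(Sx)_v}^2&\leq K+\norm{(Sw)_v}^2,\\
\norm{w_u}^2&\leq(\lambda-1)^2+2\lambda(\lambda-1)\varepsilon+\lambda^2\tau^2t_u^2,\\
\norm{x_u}^2&\geq1-2\varepsilon+\tau^2t_u^2>0.
\end{aligned}
\]
The last two lines give
\[
\lambda^2\norm{x_u}^2-K-\norm{w_u}^2\geq2(\lambda-1)-2\varepsilon(2\lambda^2+\lambda-1)\geq8\varepsilon-\tfrac{70}{9}\varepsilon>0.
\]
Repeating \eqref{eq:jensen} with $\sqrt{K+t^2}$ in place of $\sqrt{1+t^2}$ yields \eqref{eq:test}, and Lemma~\ref{lem:test} applies.
\end{proof}

\subsection{Numerical example}\label{sec:ex}

The example in \cite{Pat23} uses the transform $(2z+1)/(z+3)$, for which $q=1/8$ and $r=5/8$. The small gain theorem requires $\gb<4/3$. On a loop of length three, \eqref{eq:pates} permits
\[
\gb<(\sqrt{97}-1)/6\approx1.475,
\]
and this threshold decreases to $4/3$ as the loop gets longer.

Networks can do better than any of these loops. By \eqref{eq:had}, a ring with $m=16$ junctions per layer is robustly stable for $\gb<32/21\approx1.524$, however many layers it has. Wider rings approach $1/r=8/5$. Theorem~\ref{thm:main} shows that no oriented network with $\gb\geq8/5$ is robustly stable in every dimension.

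\subsection{Connection to existing approaches}\label{sec:conn}

The closest earlier result is the necessity of \eqref{eq:pates} on a single loop \cite{Pat23}. Other extensions of the Secant Criterion follow two directions.
\begin{enumerate}
\item Scaled relative graphs \cite{CFS23} and matrix phases \cite{CCZ23} give richer descriptions of the subsystems in a loop. Yang, Chen and Qiu \cite{YCQ26} obtain necessary and sufficient conditions of this kind for a loop, and a recursive stability test for cactus networks, in which two loops share at most one vertex.
\item Diagonal stability gives sufficient conditions on general graphs, based on passivity \cite{AS07} or on gain \cite{OM24}. On cactus graphs it can be expressed through secant conditions \cite{Arc11}.
\end{enumerate}
These works provide tests for a given network. The results here bound what any test based on the disks \eqref{eq:adm} can certify, uniformly over oriented networks, and we know of no earlier bound of this kind. For example, a diagonal stability certificate does not depend on the dimension of the subsystems. When the subsystems are the links of an oriented network, the passivity test of \cite{AS07} can therefore succeed only if $\gb<2$.

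\begin{remark}
Neither structural hypothesis can be dropped. Let $q=r=\tfrac12$. A negative feedback loop of length two satisfies \eqref{eq:pates} for every $\gb$, so short loops must be excluded.

It also matters that the links vary independently. Let $n\geq3$ be odd, let $T$ be the adjacency matrix of a regular tournament, and give every link the sign $-1$ and the index $\gamma<2$. Then $\gb=\gamma(n-1)/2$ is unbounded. Suppose, however, that all links leaving a junction share one scalar subsystem. Then $G=-TD$, where $D$ is diagonal with entries in the disk of centre and radius $\gamma/2$. If $x=G(s)x$ at a point $s$ of the extended closed right half-plane, then $y=D(s)x$ satisfies
\[
\norm{y}^2/\gamma\leq\operatorname{Re}(y^*x)=-\tfrac12y^*(T+T^{\mathsf T})y\leq\tfrac12\norm{y}^2,
\]
because $T+T^{\mathsf T}+I$ is the all-ones matrix. Hence $y=0$ and $x=0$, and the interconnection is stable.
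\end{remark}

\section{Conclusions}

For oriented networks with independent links, and for bounded disks centred on the real axis, we have determined the values of $\gb$ that are compatible with robust stability in every dimension. When the disk contains the origin, the largest improvement on the small gain theorem is the factor $1+q/r\leq2$. For such disks the factor remains bounded when only single-input-single-output linear time-invariant subsystems are admitted.

Two questions are left open. The first is whether the constant $16$ in Theorem~\ref{thm:siso} can be lowered to $1$. The second concerns disks that exclude the origin: if all loops have length at least $\ell\geq4$, does Theorem~\ref{thm:main} hold with \eqref{eq:pates} for $n=\ell$ in place of $n=3$?

\begin{thebibliography}{99}

\bibitem{TO78} J.~J. Tyson and H.~G. Othmer, ``The dynamics of feedback control circuits in biochemical pathways,'' \emph{Progress in Theoretical Biology}, vol.~5, 1978.

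\bibitem{Thr91} C.~D. Thron, ``The secant condition for instability in biochemical feedback control---I,'' \emph{Bulletin of Mathematical Biology}, vol.~53, 1991.

\bibitem{Son06} E.~D. Sontag, ``Passivity gains and the `secant condition' for stability,'' \emph{Systems \& Control Letters}, vol.~55, pp.~177--183, 2006.

\bibitem{Pat23} R.~Pates, ``A generalisation of the secant criterion,'' arXiv:2305.02088, 2023.

\bibitem{Vid81} M.~Vidyasagar, \emph{Input-Output Analysis of Large-Scale Interconnected Systems}. Springer, 1981.

\bibitem{DRW07} S.~Dashkovskiy, B.~S. R\"uffer and F.~R. Wirth, ``An ISS small-gain theorem for general networks,'' arXiv:math/0506434, 2005.

\bibitem{PD93} A.~Packard and J.~Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol.~29, pp.~71--109, 1993.

\bibitem{KS17} F.~Knox and R.~\v{S}\'amal, ``Linear bound for majority colourings of digraphs,'' arXiv:1701.05715, 2017.

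\bibitem{GKP17} A.~Gir\~ao, T.~Kittipassorn and K.~Popielarz, ``Generalised majority colourings of digraphs,'' arXiv:1701.03780, 2017.

\bibitem{CFS23} T.~Chaffey, F.~Forni and R.~Sepulchre, ``Graphical nonlinear system analysis,'' arXiv:2107.11272, 2021.

\bibitem{CCZ23} C.~Chen, W.~Chen, D.~Zhao, J.~Chen and L.~Qiu, ``A cyclic small phase theorem,'' arXiv:2312.00956, 2023.

\bibitem{YCQ26} X.~Yang, W.~Chen and L.~Qiu, ``The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks,'' arXiv:2608.12591, 2026.

\bibitem{AS07} M.~Arcak and E.~D. Sontag, ``A passivity-based stability criterion for a class of interconnected systems and applications to biochemical reaction networks,'' arXiv:0705.3188, 2007.

\bibitem{OM24} R.~Ofir and M.~Margaliot, ``A networked small-gain theorem based on discrete-time diagonal stability,'' arXiv:2411.03380, 2024.

\bibitem{Arc11} M.~Arcak, ``Diagonal stability on cactus graphs and application to network stability analysis,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, 2011.

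\end{thebibliography}

\end{document}
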